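# A Percolation Threshold for the Canadian Traveller Problem on Trees with Identically Distributed 0/1 Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Canadian traveller on a tree must walk from the root to any leaf, and sees the cost of an edge on reaching one of its endpoints. Karger and Nikolova found an optimal policy for perfect binary trees with independent, identically distributed 0/1 costs, and left general trees open. We locate the boundary of exact solvability in this model. Suppose that every vertex has at most $b$ children and every edge costs 0 with probability $p$, where $b\ge2$ and the rational $p\in(0,1)$ are fixed. If $bp\le1$, an optimal policy can be computed in polynomial time. If $bp>1$, deciding whether a move is optimal is PSPACE-complete, even at states that every optimal policy reaches with positive probability. With fair coins, all binary trees are therefore easy and ternary trees are PSPACE-complete.

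## 1 Introduction

In the Canadian traveller problem of Papadimitriou and Yannakakis [8], the edges of a known graph have random costs, which are disclosed as the traveller reaches them and then stay fixed. We seek a policy of least expected cost. The difficulty is that the traveller may turn back, so anything seen so far may matter later.

Karger and Nikolova [6] studied this difficulty with identically distributed two-valued costs. They solved disjoint paths, and they solved perfect binary trees with 0/1 costs, where a cost-1 edge never needs to be recrossed. They also exhibited a tree on which recrossing helps, and asked whether a Markov decision process (MDP) of polynomial size yields the optimal policy on general trees.

**Our Results** The answer depends on whether the zero-cost edges can percolate. If $bp\le1$, recrossing is never needed, whatever the shape of the tree, and a recursion gives an optimal policy. If $bp>1$, no optimal policy runs in polynomial time unless P = PSPACE. This rules out, under the same assumption, a small MDP that can be constructed and followed efficiently. In particular, the tractability of perfect binary trees extends to all binary trees for $p\le1/2$, and to no larger rational $p<1$ unless P = PSPACE. Hardness carries over to series-parallel graphs with identically distributed edges. All our lower bounds concern exact optimality.

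One quantity explains the threshold: the amount by which a subtree can turn out worse than expected. For $bp\le1$ it is at most 1, less than the cost of stepping in and out. For $bp>1$ it is unbounded, so there are subtrees that are worth a long detour and are occasionally abandoned. We build the reduction from these. Since the input has no weights, every number the reduction needs is encoded in the shape of the tree.

**Related Work** Fried, Shimony, Benbassat and Wenner [5] proved PSPACE-completeness on general graphs, and asked about tree-like and series-parallel graphs. The closest lower bounds are those of van Ee and Sitters [4], who proved NP-hardness on series-parallel graphs and for multi-target search on trees. Both papers let weights and probabilities vary between edges. We obtain PSPACE-hardness on trees of bounded degree, with one fixed distribution for all edges. The idea of luring the traveller along a chosen route, used in Section 5.5, comes from the baiting gadgets of [5].

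Karp and Pearl [7], and later Pemantle [9], studied the number of queries needed to find a cheap path in a perfect binary tree with 0/1 costs. The percolation threshold matters there too, but travel is not charged and the supercritical side is the easy one. Our indices are of Gittins type, as in Dumitriu, Tetali and Winkler [3]. Banks and Sundaram [2] showed that switching costs destroy the optimality of such indices.

## 2 Problem formulation and Preliminaries

A rooted tree is *$b$-ary* if every vertex has at most $b$ children. Each edge independently costs 0 with probability $p$ and 1 with probability $\mu=1-p$. Its cost is paid at every crossing.

A *state* consists of the visited vertices, the costs of their edges, and the traveller's position. A *move* is a walk to an unvisited neighbor of the visited set. The *value* of a state is the least expected remaining cost. The *cost of a move* includes an optimal continuation. We write $\mathrm{val}(U)$ for the value of a tree $U$ before anything is seen.

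Every optimal policy makes all free moves before any paid one, since they never hurt and reach a leaf with positive probability.

**Theorem 1.** *Fix an integer $b\ge2$ and a rational $p\in(0,1)$.*

1. *If $bp\le1$, every $b$-ary tree has an optimal policy that never recrosses a cost-1 edge. This policy and its expected cost can be computed in polynomial time.*
2. *If $bp>1$, it is PSPACE-complete to decide, given a $b$-ary tree, a state and a move, whether the move is optimal. Hardness holds for states that every optimal policy reaches with positive probability, up to a zero-cost change of position.*

Membership in PSPACE follows by depth-first evaluation of the decision tree, as in [8].

## 3 Optimal policy on trees with $bp\le1$

Define a random variable $R_v$ and its mean $V(v)$ from the leaves up. At a leaf, $R_v=0$. Otherwise $R_v=\min_c O_c$ over the children $c$ of $v$, where $O_c=R_c$ if the edge to $c$ costs 0, and $O_c=1+V(c)$ if it costs 1.

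Thus $V(v)$ is the expected cost of the *committing policy* started at $v$. This policy explores the zero cluster below $v$. If it finds no leaf, it crosses to the vertex $w$ just below the cluster with least $V(w)$, and repeats from $w$.

**Lemma 2.** *If $bp\le1$, then always $R_v\le V(v)+1$.*

*Proof.* By induction $O_c\le m_c:=1+V(c)$. Also $\mathbf E[m_c-O_c]=p$. Let $m=\min_c m_c$. Then
$$0\le m-R_v=\max_c\,(m-O_c)\le\sum_c(m_c-O_c).$$
Taking expectations gives $m-V(v)\le bp\le1$, and $R_v\le m$. □

*Proof of Theorem 1(1).* Consider a state in which all edges leaving the visited set cost 1. We claim that its value is
$$\Phi=\min_w\,\big(\mathrm{dist}(w)+V(w)\big),$$
where $w$ ranges over the unvisited neighbors of the visited set. Walking to the best $w$ and committing achieves $\Phi$.

For the lower bound, induct on the number of unvisited vertices. Suppose the traveller moves to $w$ at distance $t$ and explores its cluster. Put $\phi=\Phi-t\le V(w)$. For any other old neighbor $w'$, the distance from $w$ is at least $\mathrm{dist}(w')-t+2$. By Lemma 2, the new value is at least
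$$\min(R_w,\phi+2)\ge R_w-(V(w)-\phi).$$
The right side has mean $\phi$, so the move costs at least $\Phi$. Hence the committing policy is optimal.

Each $R_v$ takes only the values 0 and $1+V(w)$ for descendants $w$, and
$$\Pr(R_v>t)=\prod_c\big(\mu\,\mathbf 1[1+V(c)>t]+p\Pr(R_c>t)\big).$$
All these numbers are multiples of $q^{-|E|}$, where $q$ is the denominator of $p$ and $E$ is the edge set. So the recursion takes polynomial time. □

## 4 Properties of trees with $bp>1$

From now on $bp>1$. Constants may depend on $b$ and $p$.

### 4.1 Exits with arbitrary prices

A *skeleton* is a tree with the usual random edges, some of whose vertices carry *exits*. An exit has a real *price* $\theta$. On first reaching its vertex, the traveller sees an *offer* $\theta-\mu G$, where $G$ is independent of everything else and $\Pr(G\ge j)=p^j$ for integers $j\ge0$. The trip ends only when he walks to an offer and pays it, which also counts as a move.

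An exit models a long path. A *tail* is a path of $L$ edges, its *stem*, followed by a tree $U$. Its price is $p+L\mu+\mathrm{val}(U)$. It is *$N$-long* if
$$L\ge N+\mathrm{height}(U)-\mathrm{val}(U)/\mu .$$
The next two lemmas are proved in the Appendix.

**Lemma 3.** *Form a tree $T$ by replacing each exit of a skeleton with an $N$-long tail of the same price. Assume every leaf of the skeleton has an exit. Consider either the start, or a state of the skeleton in which every exit seen has $G=0$, together with the corresponding state of $T$.*

1. *The two values differ by $O(|T|^2p^N)$, and so do the two costs of a move to any skeleton vertex.*
2. *In such a state, moving into a tail already seen is optimal in $T$ only if the value is at least that tail's price.*

**Lemma 4.** *Given $N$ and a real $t$ to $O(N)$ bits, one can find in polynomial time an integer $j$ and a binary tree $U$ with*
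$$|\mathrm{val}(U)-t-j\mu|\le2^{-\Omega(N)},\qquad \mathrm{height}(U)=O(N^2),\qquad \mathrm{height}(U)-\mathrm{val}(U)/\mu=O(N).$$

Adding one constant to all prices changes no decision. So, after a shift of order $N^2$, any bounded prices can be realized within $2^{-\Omega(N)}$ by $N$-long tails.

### 4.2 Amplifiers

An *amplifier* of price $\theta$ is a perfect $b$-ary tree with an exit of price $\theta$ at each bottom vertex. It is a *dud* if all its edges cost 0 and all its offers equal $\theta$. This event has positive probability.

**Lemma 5.** *For all $C,\varepsilon>0$, a sufficiently deep amplifier of price 0 has these properties.*

1. *Its value is at most $-C$.*
2. *Suppose it lies unexplored in any skeleton. Suppose there is an offer of at least $-C$ at a vertex from which its top can surely be reached at cost at most $C$. Then some optimal policy accepts that offer with probability at most $\varepsilon$.*
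3. *Let $A(y)$ be its value when an offer $y$ is added at its top. On $[-C,0)$, the function $A$ has finitely many linear pieces, with slopes in $(0,\varepsilon]$.*

*Proof.* The zero cluster of a vertex is a branching process with mean $bp>1$. Such a process survives with some probability $\pi>0$, and its generation sizes then tend to infinity almost surely [1]. Hence, for any $t$, the top cluster of a deep amplifier contains an offer below $-t$ with probability at least $\pi/2$.

Let the traveller accept the best offer in his cluster if there is one, and otherwise cross a cost-1 edge downward and repeat. He crosses at most $1/\pi$ such edges in expectation, and all offers are nonpositive. The value is thus at most $1/\pi-\pi t/2$, which proves (1).

For (2), choose $j$ with $(1-\pi/2)^{b^j}\le\varepsilon$. Take the depth so large that each subtree at level $j$ has value below $-2C-j$, and has an offer below $-2C-j$ in its top cluster with probability at least $\pi/2$. Take an optimal policy that makes free moves first. It does not accept the given offer while a level-$j$ vertex is unvisited, or after seeing one of these low offers. So it accepts only if all $b^j$ independent clusters lack a low offer.

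For (3), $A$ is a minimum of affine functions, and its slope is the probability that an optimal policy accepts $y$. This is at most $\varepsilon$ by (2), and positive because $y$ is accepted in a dud. If the depth is $h$, then $y$ is irrelevant once an offer below $-C-2h$ has been seen. There are only finitely many other states, so backward induction gives finitely many pieces. □

### 4.3 Indices and rooms

Until Section 5.5 we start from a state of the following shape. There is a *core* tree of edges known to cost 1, whose internal vertices have been visited. Each leaf of the core is the top of an unexplored skeleton. The traveller is at the root, which carries an offer.

We charge **2 for descending a core edge and 0 for ascending it**, and we quote every offer after subtracting the number of core edges above it. The total cost of a trip from the root is unchanged.

A *branch* $\Sigma$ is an edge hanging from a visited vertex, with everything below it. Let $f_\Sigma(y)$ be the least expected cost from that vertex when only $\Sigma$ and an offer $y$ at that vertex are available, and the first move must be into $\Sigma$. The function $f_\Sigma$ is nondecreasing and 1-Lipschitz. The *index* of $\Sigma$ is $\sup\{y:f_\Sigma(y)\ge y\}$. The index of an offer is its amount.

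**Lemma 6.** *Suppose the traveller's options consist of offers and of disjoint branches that he is outside of. Suppose all but one branch $\Sigma$ have index at least $\ell$. Then the value is at least $\min(\ell,f_\Sigma(\ell))$, and every move into $\Sigma$ costs at least $f_\Sigma(\ell)$ plus the charge for reaching $\Sigma$.*

*Moreover, replacing a branch of index at least $\ell$ by an offer $\ell$ at its upper vertex never increases the value.*

*Proof.* Fix a policy and a branch $\Sigma'$, and condition on everything outside $\Sigma'$. If the traveller enters $\Sigma'$, his visits concatenate into a policy for $\Sigma'$ alone. Therefore
$$\mathbf E[\text{amount paid in }\Sigma']+\ell\,\Pr(\text{trip ends elsewhere})\ge\min(\ell,f_{\Sigma'}(\ell)),$$
with $f_{\Sigma'}(\ell)$ on the right if he surely enters. A branch of index at least $\ell$ thus collects at least $\ell$ times the probability of ending in it. Summing over the options proves the first part. For the second, simulate the branch with private randomness, and accept $\ell$ if the simulated trip ends there. □

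The next lemma supplies branches that are tried only once.

**Lemma 7 (Rooms).** *Let $B\ge1$ and $0<\varepsilon<1/3$. There is a function $g$ on $[-2B,2B]$, with $g(0)=0$ and finitely many linear pieces of slopes in $(0,\varepsilon]$, for which the following holds. For every $\gamma\in[-B,B]$ there is a branch of fixed shape, a* room *of index $\gamma$, with*
$$f(y)=g_\gamma(y):=\gamma+g(y-\gamma)\qquad(|y|\le B).$$
*Suppose all other options have index at least $-B$, and the root has an offer of at most $B$. Then moving into the room from its upper vertex costs exactly $g_\gamma(u)$, where $u$ is the value at that vertex without the room. If an optimal traveller comes out again, the room can be deleted without changing the value.*

*Proof.* Apply Lemma 5 with $C=7B+4$. On $[-2B-4,-2B-1]$, the function $y-A(y)$ is at least $5B$ and increases by at least 2. So $y^*-A(y^*)=2J$ for some $y^*$ in this interval and some integer $J>2B$. The room is a path of $J$ core edges leading to an amplifier of price $\gamma-y^*$. The formula holds with $g(z)=A(y^*+z)-A(y^*)$.

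Suppose an optimal traveller at the top of the amplifier is about to leave the room. Let $A_s(y)$ be the value of the amplifier in its present state with an offer $y$ at its top. By Lemma 6, leaving costs at least $\min(-B,\,2J+A_s(-B))$. The value is at most $A_s(B)\le A_s(-B)+2B$. Since $J>2B$, these bounds force $A_s(-B)\ge-3B$.

The used room therefore has $f(B)\ge2J-3B>B$. By Lemma 6 it is no better than the root offer, so it can be deleted. The continuation after leaving is thus worth exactly $u$. □

## 5 Hardness on trees with $bp>1$

The traveller will assign Boolean variables $x_1,\dots,x_n$ in a phase numbered 0. For each variable he visits two nearly identical branches of the root. He leaves some options unused in the one he visits first, and this records his choice. In phases 1 to 9 he returns for those options, at a cost that evaluates a formula.

### 5.1 Gadgets and constants

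**Coins.** Let $\Gamma$ be an ordinary random edge followed by an amplifier of price $\theta_0\in(2,3)$, so deep that $\Gamma$ has value at most $-3$. We can choose a rational $\theta_0$ and a constant $\eta\in(0,\mu/2)$ such that
$$\text{in every state, }\Gamma\text{ has index at least }\eta\text{ or has }f_\Gamma(0)\le-\eta. \tag{1}$$
Indeed, states showing a sufficiently low offer satisfy the second condition. The remaining states are finite in number and their indices shift with $\theta_0$, so we may make all these indices nonzero.

A *coin* is a core edge leading to an unvisited vertex that carries $\Gamma$ and a *marker* exit of price $o+\mu$, where $0<o<\eta$. Write $c(y)$ for its function $f$. Then $c(y)\le-1$ for all $y$. Also $c(y)\ge2+\mathbf E\min(y,\text{lowest offer in the coin})$. So there is an integer $d\ge2$, independent of $o$, with
$$c(y)\ge y+1\qquad\text{for }y\le-d. \tag{2}$$

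Put $d_k=3^kd$ for $k=1,\dots,9$, and put $D=d_9$ and $B=5D$. Choose $\varepsilon$ so that $\kappa:=10B\varepsilon<\eta/100$. Fix the rooms of Lemma 7. Note that $|g|\le\kappa/5$.

**Spurs.** A *spur* of level $\lambda$ is a core path of $2D$ edges with two rooms at its bottom. The *first* room has the index $a$ determined by $4D+g_a(\lambda)=\lambda$. The *second* has an index $\beta\in(1,2)$.

**Lemma 8.** *There are constants $Y_k\in(2d_k,2d_k+3\varepsilon]$ and $r_k\in(0,\varepsilon]$ for $k=1,\dots,9$, and $\zeta\in(0,\varepsilon)$, with these properties.*

1. *For all $\lambda\in[0,\zeta]$ and $e\in[Y_k,Y_k+\zeta]$, some $\beta\in(1,2)$ gives*
$$2d_k+4D+g_a(g_\beta(y))=e+r_k(y-e)\qquad\text{for all }y\in[Y_k,Y_k+2\zeta].$$
2. *For $k\le8$, all iterates of $g_{Y_k+\zeta}$ are affine on one fixed neighborhood of $Y_{k+1}$.*

*Proof.* We have $a=\lambda-z$, where $z-g(z)=4D$. For $\lambda=0$, the left side of the identity is $2d_k+g(z+g_\beta(y))-g(z)$. Its fixed point $Y(\beta)$ lies in $(2d_k,2d_k+3\varepsilon]$ and increases with $\beta$ at a rate below 1.

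The two arguments of $g$, namely $Y-\beta$ and $z+g_\beta(Y)$, are therefore strictly monotone in $\beta$. Choose a rational $\beta$ at which neither is a breakpoint, and let $Y_k=Y(\beta)$. Near this point the left side is affine in $(y,\beta,\lambda)$, with positive coefficients on $y$ and $\beta$. This proves the first property for all small $\zeta$.

The orbit of $Y_{k+1}-Y_k-\zeta$ under $g$ is positive and tends to 0 geometrically. Only boundedly many of its terms can be breakpoints, and each term is strictly monotone in $\zeta$. Avoiding finitely many values of $\zeta$ gives the second property. □

We call $e$ the *return index* of the spur. By Lemma 8 it can be set independently of the level.

### 5.2 The instance

Let some of $x_2,\dots,x_n$ be designated *universal*. Assume $n$ exceeds a suitable constant, and put $\Delta=n^{-2}$. The root carries the offer $\tau=Y_9+\zeta$ and the following branches.

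* **Twin legs.** Each variable has two legs, labelled 0 and 1. Each is a core path of $D$ edges, with spur $k$ attached at depth $d_k$ for $k=1,\dots,9$, and an *end room* at the bottom. In a leg of level $\lambda$, the end room's index $\gamma$ satisfies $2D+g_\gamma(\lambda)=\lambda$.
* **Coin legs.** Each universal $x_i$ has a core path of $D-1$ edges, with an end room and a coin at the bottom. The coin has $o=Y_9-2D+(n-i)\Delta$. In a leg of level $\lambda$, we have $2(D-1)+g_\gamma(c(\lambda))=\lambda$.
* **Guards.** Each phase $k=0,\dots,8$ has $n$ rooms attached to the root. For $k\ge1$ their index is $Y_k+\zeta$. For $k=0$ it is their level.

The levels are $\Delta,2\Delta,3\Delta,\dots$, assigned in this order. For each $i=1,\dots,n$ we list the coin leg if there is one, then the twin legs, then their spurs $9,8,\dots,1$. Both twins receive the same levels. The guards of phase 0 come last. All levels are $O(1/n)$, and so are far below $Y_9-2D$ and $\zeta$.

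The return index of each spur $k$ lies in $[Y_k,Y_k+n\Delta]$ and is specified in Section 5.4. Twins differ only in these indices.

### 5.3 The optimal policy

Give each room a *nominal index*:

* $-4D$ for the first room of a spur, and $\beta$ for the second;
* minus twice the length of the leg for an end room;
* $0$ for a guard of phase 0, and $2d_k$ for a guard of phase $k\ge1$.

The *nominal cost* of a room is its nominal index plus the charge for walking to it. From the root, all nominal costs are nonnegative.

Call a state *clean* if the traveller is outside all rooms and coins, every room is unused or deleted, and every coin is unvisited, deleted, or replaced by an offer. Lemma 7 gives the following rule.

**(R)** *In a clean state, a move into a room costs within $\kappa$ of its nominal cost.*

The rule also applies to a single branch with an offer $y\in[0,B]$ above it.

**Lemma 9.** *In a clean state, let the traveller be at the root, with an untouched coin leg. Suppose the other root branches and offers have nonnegative index, include an offer of at most $\tau$, and together have value $u_0<o$. Let $u_1$ be their value with an extra root offer $2D+o$. Then the best move into the leg is into its end room, and it costs*
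$$2(D-1)+g_\gamma\big(\mu H(u_0)+p\mu H(u_1)+c_0\big).$$
*Here $H(y)$ is the value of $\Gamma$ with an offer $y$ above it, and $c_0$ depends only on $o$. If he returns, the leg has been reduced to the offer $2D+o$ when the marker has $G=1$, and to nothing otherwise.*

*Proof.* Apply Lemma 6 and (2) with $\ell=-2(D-1)-\kappa$. A move into a coin from outside its leg costs at least $2(D-1)+c(\ell)\ge1-\kappa$. By (R), the end room therefore comes first. After it, the coin costs at most $-1$ and every other move costs at least $-\kappa$, so the coin comes next.

Suppose he is about to leave the coin. Let $Z(y)$ be the value at the coin's vertex, in its present state, with an offer $y$ there. Leaving costs at least $\min(0,2+Z(0))$ by Lemma 6. The value is at most $Z(u_0)<Z(0)+\eta$. Hence $Z(0)>-\eta$.

This forces $G\le1$ at the marker, and by (1) it forces $\Gamma$ to have index at least $\eta$. Seen from the root, $\Gamma$ is no better than an offer $2D+\eta>\tau$. The same holds for the marker if $G=0$. So the continuation is worth $u_G$, and the value on arrival at the coin is $H(u_G)$ for $G\le1$. For $G\ge2$ he never leaves, and the value is independent of $u_0,u_1$. □

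Let $\xi_i\in\{0,1\}$ denote the marker's $G$ when the traveller returns from coin $i$.

**Lemma 10 (Phase 0).** *As long as his trip has not ended, an optimal traveller acts as follows. For $i=1,\dots,n$ he tries*

* *the end room and coin of the coin leg, if $x_i$ is universal;*
* *the end room of one twin, and then the end room of the other;*
* *the first rooms of spurs $9,\dots,1$ of that second twin.*

*He then tries all guards of phase 0. Initially, every move except those into the end rooms of the twins of $x_1$ costs at least $\Delta/2$ more than the value.*

*Proof.* First we check that an untouched spur or leg of level $\lambda$ has index $\lambda$. Place an offer $\lambda$ above it. In a spur, (R) selects the first room, after which the second is useless. In a twin leg, (R) selects the end room, after which the spurs are useless because their indices exceed $\lambda$. For a coin leg, use Lemma 9. In each case the defining equation says $f(\lambda)=\lambda$.

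Now consider a state in the sequence described, before any guard is tried. Group the options into the branches hanging off the path from the root to the traveller. He can reach any of them for free. Let $e$ be the next level in the list.

The branches of level $e$ have index $e$. Other untouched legs, spurs on the path, and guards have index at least $e+\Delta$. A second room has index above 1. Every remaining branch contains only rooms of nominal cost at least 2, so its index is at least 1. All offers exceed 1.

The value is at most $e+\Delta/10$, by backward induction along the list. Indeed, the $n$ guards cost at most their level plus $2B\varepsilon^n$. Each earlier step applies a map with fixed point $e$ and slope at most $\varepsilon$ to a continuation of at most $e+1.1\Delta$.

For a branch of index at least $e+\Delta$, the function $f$ has slope at most $\varepsilon$ on $[e,e+\Delta]$, because the best move into it is into a room. So $f(e)\ge e+(1-\varepsilon)\Delta$. By Lemma 6, entering it costs at least $\Delta/2$ more than the value. The traveller thus enters a branch of level $e$, where (R) or Lemma 9 determines the room. At the end of the list, (R) makes him try all the guards. □

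Set $x_i$ equal to the label of the twin entered first. Call this twin *kept*. Its nine spurs are untouched.

**Lemma 11 (Phases 1–9).** *For $k=1,\dots,8$ in turn, an optimal traveller tries both rooms of spur $k$ in each kept leg, in increasing order of return index, and then the guards of phase $k$. In phase 9 he does the same for the return indices below the lowest root offer, and then accepts that offer. A spur of return index $e$, followed by a continuation worth $u$, costs $e+r_k(u-e)$ from the root.*

*Proof.* In phase $k$, the first rooms of the kept spurs $k$ have nominal cost $2d_k$ from the root, as do that phase's guards. All other rooms have nominal cost at least $4d_k$, and for $k\le8$ all offers are at least $4d_k$.

After a first room, (R) sends the traveller into the second. After the second, every room of the same leg has nominal cost at least $4d_k$, since $d_{k+1}=3d_k$ and spurs have length $2D$. So he returns to the root, provided a guard of this phase remains or $k=9$.

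The same reasoning for a leg alone, with Lemma 8, shows that its index is now its return index. Thus all options have index at least $Y_k$. While all guards of the phase remain, or if $k=9$, the value at the root therefore lies in $[Y_k,Y_k+2\zeta]$. Lemma 8 gives the stated cost.

That cost is at most $Y_k+n\Delta+2\varepsilon\zeta$, whereas a guard costs at least $Y_k+(1-\varepsilon)\zeta$. So the guards come after the spurs, and then (R) makes him try them all.

Trying $e$ just before $e'$, instead of just after, adds $(1-r_k)^2(e-e')$ to the cost, which gives the order. In phase 9, a last spur is worth trying exactly when its index is below the offer that follows it. □

### 5.4 Encoding a formula

Deciding a quantified Boolean formula $\Psi$ in 3-CNF is PSPACE-complete [10]. Put a new existential variable $x_1$ in front, and add $\neg x_1$ to every clause. We now form a penalty $P$, using auxiliary variables that are quantified existentially at the end.

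For each variable $z$, take a chain $z=z_0,z_1,z_2,\dots$ with penalties $(z_t+z_{t+1}-1)^2$. For each clause, take selectors $y_1,\dots,y_4$ with penalty
$$\Big(\sum_t y_t-1\Big)^2+\sum_t y_t\,z^{(t)}.$$
Here $z^{(t)}$ is a chain variable, used for no other literal occurrence, whose intended value is the negation of the $t$-th literal.

The total $P$ is a nonnegative integer. The auxiliary variables can make it zero exactly when all clauses hold. As a multilinear polynomial, $P$ has positive coefficients on its products, and each variable occurs in at most four products. Greedily color the products with $1,\dots,7$ so that products of one color share no variable. List all variables as $x_1,\dots,x_n$ in quantifier order.

Let $S_k$ be the value at the start of phase $k$, and let $e_{k,1}\le\dots\le e_{k,n}$ be the return indices of the kept spurs $k$. By Lemma 11, for $k\le8$,
$$S_k=(1-r_k)\sum_{j=1}^n r_k^{j-1}e_{k,j}+r_k^n\,g_{Y_k+\zeta}^{\circ n}(S_{k+1}).$$
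Since $S_{k+1}=Y_{k+1}+O(1/n)$, the last map is affine by Lemma 8. Hence
$$S_1=\mathrm{const}+\sum_{k\le8}\sum_jw_{k,j}\,e_{k,j}+wS_9,$$
where the weights are at least $2^{-O(n)}$, do not depend on the return indices, and satisfy $w_{k,j+1}=r_kw_{k,j}$.

**Phases 1 to 7.** In phase $k$, group together the two variables of each product of color $k$, and leave the others single. Give the groups distinct slots $Y_k+s\Delta$ with $0\le s<n$. The return index of a twin is its slot, except that in a pair we add a delay $t<\Delta/2$ for the twins labelled 1. A pair $x,x'$ at ranks $j,j+1$ then adds
$$t\,w_{k,j}\big(r_k(x+x')+(1-r_k)xx'\big)$$
to $S_1$.

**Phase 8.** Give every variable its own slot. Delaying twin 1 or twin 0 adds a linear term of either sign.

Let $M$ be an integer exceeding the sum of the absolute coefficients of $P$. For any $\nu\in(0,1)$ and any $\omega>0$ below a suitable bound $2^{-O(n)}$, we can thus choose the delays so that
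$$S_1=\mathrm{const}+\omega\Big(P(x)-\nu x_1-M\sum_{i\text{ universal}}x_i\Big)+wS_9. \tag{3}$$

**Phase 9.** Give the twins of $x_i$ the return index $Y_9+(n-i+\frac13)\Delta$, and add $\Delta/3$ for twin 1 if $x_i$ is universal. Recall that $\xi_i=1$ leaves the offer $Y_9+(n-i)\Delta$. So $S_9$ depends only on $\xi$ and the universal variables, and it has two further properties.

* If $\xi_i=1$, then $S_9$ does not depend on $x_i$.
* $S_9$ is nondecreasing in a universal $x_i$. If $\xi_j=0$ for all universal $j\ge i$, raising $x_i$ increases $S_9$ by at least $(1-r_9)r_9^n\Delta/3$.

**Lemma 12.** *For suitable $\nu,\omega\ge2^{-O(n)}$, the unique optimal first move is into the end room of twin 1 of $x_1$ if $\Psi$ is true, and of twin 0 if $\Psi$ is false. Every other move is worse by at least $2^{-O(n)}$.*

*Proof.* A *strategy* chooses each $x_i$ from the bits $\xi_j$ with $j\le i$. By Lemmas 7, 9 and 10, the traveller minimizes over strategies a function $W$ of the vector $(S_1(x(\xi),\xi))_\xi$. The function $W$ does not depend on the strategy, because twins have identical end rooms and first rooms.

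Along each coordinate, $W$ is a composition of $O(n)$ increasing maps with slopes bounded below by a positive constant. For $H$, the bound is the probability of a dud. So raising one coordinate by $t$ raises $W$ by at least $\sigma t$, for some $\sigma=2^{-O(n)}$. Raising all coordinates by $t$ raises $W$ by at most $t$.

Fix $x_1$. We claim that a best strategy sets $x_i=\xi_i$ for universal $i$. Suppose it does not at some history. Flip $x_i$ there, keeping all later choices.

* If $\xi_i=1$, every affected coordinate strictly falls, by (3) and the choice of $M$.
* If $\xi_i=0$, the middle term of (3) rises by at most $2M\omega$. The last term never rises, and on the coordinate where all later bits are 0 it falls by at least $w(1-r_9)r_9^n\Delta/3$. We take $2M\omega$ smaller than $\sigma$ times this amount, so $W$ falls.

This proves the claim. The coordinates are now $s_\xi+\omega(P-\nu x_1)$, for a fixed vector $s$. Put $\nu=\sigma/2$.

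With $x_1=0$, the traveller can always make $P=0$, and he pays $W(s)$. With $x_1=1$ and $\Psi$ true, he can again always make $P=0$, and he pays at most $W(s)-\sigma\nu\omega$. With $x_1=1$ and $\Psi$ false, every such strategy has $P\ge1$ for some $\xi$, and he pays at least $W(s)-\nu\omega+\sigma\omega$. Lemma 10 covers the other moves. □

### 5.5 Reaching the hard state

We now make the traveller discover the core by himself. We return to ordinary charges and prices.

Replace each internal core vertex by a binary tree of new edges, so that the skeleton is $b$-ary with exits counted as children. Except at the root, these trees have bounded size. Attach an amplifier, called a *bait*, to each tree other than the root's. To the root's tree attach an exit of price $\tau$, and an edge leading to a *final bait*.

In the *planned outcome*, the core edges and the edge to the final bait cost 1, the other new edges cost 0, every bait is a dud, and the root exit offers $\tau$. Distances within the core and baits are then bounded by a constant $\rho$, independent of the depths of the baits. Give all baits price $\tau+\rho+2$, so that the offers of a dud are never useful.

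**Lemma 13.** *The baits can be given constant depths so that the following holds in the planned outcome. An optimal traveller who makes free moves first visits all internal core vertices and ordinary baits, then the final bait, and nothing else before that. Whenever he must make a paid move during this time, every departure from the plan costs at least 1 more than the value.*

*Proof.* Consider such a moment. The plan still calls for an unexplored bait whose top is within a constant cost of every visited vertex. If that bait is deep, the value is at most $-1$, so accepting an offer loses at least 1.

Any other departure walks some distance $t$ to a vertex $v$, and crosses a cost-1 edge into an unexplored subtree $\Sigma$. This subtree is a room's amplifier, a coin, or the final bait taken too early. Let $R$ be its lowest offer. Choose a constant $C$ with $\mathbf E(-C-R)^+\le1/2$ for all such $\Sigma$.

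Let $Z(y)$ be the value at $v$ when $\Sigma$ is replaced by an offer $y$ at $v$. Revealing $\Sigma$ and making its interior free only helps, so the move costs at least
$$t+1+\mathbf E\min(R,1+Z(R)).$$
The function $Z$ is 1-Lipschitz, and constant beyond $\tau+\rho$. By Lemma 5(1) and (2), a deep enough bait ensures $Z(\infty)\le-C-1$ and $Z(-C)\ge Z(\infty)-1/2$. Therefore
$$\min(R,1+Z(R))\ge Z(\infty)+\tfrac12-(-C-R)^+ .$$
The move costs at least $t+Z(\infty)+1$, while the value is at most $t+Z(\infty)$.

We choose the depth of the final bait first, and then that of the ordinary baits. □

*Proof of Theorem 1(2).* After the final bait, the traveller faces the instance of Section 5.2, with 1 added to the cost of every useful move. The skeleton has size $O(n)$ and bounded prices.

These prices can be computed to $N$ bits in time polynomial in $n$ and $N$. Indeed, the value of a fixed finite skeleton can be so computed, by backward induction with each $G$ truncated at $O(N)$. This gives $c$ and the finitely many pieces of $g$. What remains is solving piecewise linear equations, and arithmetic with divisors of size at least $2^{-O(n)}$.

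Shift the prices and replace the exits by tails using Lemma 4, with $N$ a large multiple of $n$. The result is a $b$-ary tree of polynomial size. Changing every price by at most $t$ changes every cost by at most $t$. So, by Lemma 3(1), the strict comparisons in Lemmas 12 and 13 survive. In the states involved, every offer seen exceeds the value by more than 1, so Lemma 3(2) excludes moves into tails.

Hence, in the planned outcome, every optimal policy reaches the state just after exploring the final bait. There, the move into the end room of twin 1 of $x_1$ is optimal if and only if $\Psi$ is true. □

## 6 Series-parallel graphs and positive costs

**Corollary 14.** *Fix a rational $p\in(0,1)$. Unless P = PSPACE, no optimal policy runs in polynomial time in either of these settings.*

1. *Series-parallel graphs whose edges independently cost 0 with probability $p$, and 1 otherwise.*
2. *$b$-ary trees with $bp>1$ whose edges independently cost 1 with probability $p$, and $K$ otherwise, where $K$ is given in binary.*

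*Proof.* For (1), take $b>1/p$ and merge all leaves into one destination.

For (2), a policy on a tree $T$ makes at most $|T|^2$ crossings. Its expected number of expensive crossings is a multiple of $q^{-|T|}$, where $q$ is the denominator of $p$. For $K>1+|T|^2q^{|T|}$, every optimal policy is therefore also optimal for 0/1 costs. □

## 7 Conclusion

For identically distributed 0/1 costs, the complexity of optimal travel on $b$-ary trees changes from polynomial to PSPACE-complete exactly when $bp$ exceeds 1. Our hard states are reached with exponentially small probability, and the competing moves differ by exponentially small amounts. The reduction therefore gives no hardness of approximation. It also uses trees of polynomial height, and it would be interesting to know what happens at bounded height.

## Appendix

*Proof of Lemma 3.* We adapt the dominance argument for paths in [6]. Fix a deterministic policy on $T$ and a tail of price $\theta$. Let $G$ count the zeros at the start of its stem, and suppose $G<N$. The optimal cost of this tail alone is
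$$O=1+(L-G-1)\mu+\mathrm{val}(U)=\theta-\mu G.$$
Let $X$ be the amount paid in the tail, and let $\mathcal E$ be the event that the trip ends there. Conditional on $G$ and on all costs outside the tail, we claim that
$$\mathbf E X\ge O\Pr(\mathcal E)+\Pr(\text{a cost-1 edge of the tail is crossed, and not }\mathcal E). \tag{4}$$

Let a second traveller, confined to the tail, copy the first one's walk inside it. Since the outside is fixed, he can recognize the last new vertex that the first one visits in the tail. If it is not a leaf, he goes on from there. If the first traveller never enters, he goes on from the top.

From a stem vertex he finishes the stem and plays optimally in $U$, at expected cost at most $O$. From a vertex of $U$ he follows a fixed downward path, at expected cost at most $1+(\mathrm{height}(U)-1)\mu$. This is at most $O$ because the tail is $N$-long. He also avoids the first traveller's final climb, which costs at least 1 if a cost-1 edge was crossed. His total expected cost is at least $O$, and (4) follows.

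For part (1), couple $\min(G,N)$ in the two models. A traveller on the skeleton can simulate a policy on $T$, drawing the rest of each tail privately and accepting the exit where the simulation ends. By (4), he loses nothing on tails with $G<N$. Conversely, a traveller on $T$ reads $\min(G,N)$ for free, draws any excess privately, and replaces accepting an offer by walking down that tail. In both simulations, the event $G\ge N$ costs $O(|T|p^N)$ per tail in expectation. Both preserve a first move to a skeleton vertex.

For part (2), suppose an optimal policy starts by crossing the first edge of a tail with $G=0$. We could instead simulate that tail privately, and walk down the real one only if the simulation ends there. This pays $\theta\Pr(\mathcal E)$ in the tail and the same as before elsewhere. By (4), optimality forces $\Pr(\mathcal E)=1$, so the value is at least $\theta$. □

*Proof of Lemma 4.* A vertex with two exits of prices $\theta,\theta'$ has value $\theta'+\varphi(\theta-\theta')$, where
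$$\varphi(z)=\mathbf E\min(z-\mu G,\,-\mu G').$$
The function $\varphi$ is increasing, concave and piecewise linear, with rational coefficients. Its slope is $1/(1+p)$ on $[-\mu,0]$ and $p/(1+p)$ on $[0,\mu]$. So it maps $[-\mu,\mu]$ onto an interval of length $\mu$. On $[-2\mu,2\mu]$ its slope is at most $\alpha=1-p^2/(1+p)<1$.

Put $t_N=t$. For $i=N-1,\dots,0$, choose $t_i\in[-\mu,\mu]$ with $p+\varphi(t_i)\equiv t_{i+1}\pmod\mu$. We build trees $U_i$ with
$$\mathrm{val}(U_i)=t_i+j_i\mu+\delta_i,$$
where the integer $j_i$ is known and $|\delta_i|\le\mu$. Let $U_0$ be a single leaf.

The root of $U_{i+1}$ has two tails. One is a stem of $L$ edges followed by $U_i$, where $L$ is a large multiple of $N$. The other is a bare path of $L+j_i$ edges. Their prices differ by $t_i+\delta_i\in[-2\mu,2\mu]$. If both tails are $N$-long, Lemma 3 gives
$$\mathrm{val}(U_{i+1})=p+(L+j_i)\mu+\varphi(t_i+\delta_i)+O(|U_{i+1}|^2p^N).$$
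This determines $j_{i+1}$, with $|\delta_{i+1}|\le\alpha|\delta_i|+O(|U_{i+1}|^2p^N)$.

Since $|j_i-\mathrm{val}(U_i)/\mu|\le2$, each step raises the height by at most $L+2$ and the value by at least $L\mu-O(1)$. So $\mathrm{height}(U_i)-\mathrm{val}(U_i)/\mu=O(i)$, with a constant independent of $L$, and all the tails are indeed $N$-long. The tree $U_N$ has height $O(N^2)$, size $O(N^3)$, and error $|\delta_N|\le2^{-\Omega(N)}$. □
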